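# From Myopia to Foresight: Commitments, Discounting, and ESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Myopic best replies lead to the ESS of every negative definite matrix game. We determine when the same is true for players with perfect foresight. There are finitely many types, each with its own discount function and its own law for the time between revisions (with a density, finite variance, and mass near zero). If certain Fourier transforms attached to the types become Lévy exponents after multiplication by a common weight, then all paths converge to equilibrium in all negative definite games. Otherwise some game with an interior ESS has a periodic path of exact best replies, in which the types, if there are several, are confined to different strategies. Convergence holds for every common discount function if commitments follow a common law with decreasing hazard rate. An explicit convexity condition decides which types can be mixed with myopic players of all revision rates. With Poisson revisions, hyperbolic discounting satisfies it and a finite planning horizon does not.

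## 1 Introduction

Maynard Smith and Price (1973) defined evolutionary stability for animals that neither calculate nor plan. Hofbauer (2000) showed that their concept also governs optimizing players: an interior ESS attracts all orbits of the best response dynamics, of its smoothed versions, and of the Brown–von Neumann–Nash dynamics. Hofbauer and Sandholm (2009) and Fox and Shamma (2013) developed this into a general theory of stable games.

These players are bound to a strategy for some time, yet they choose it as if the population stood still. Matsui and Matsuyama (1995) let them anticipate its motion correctly. This *perfect foresight dynamics* has been studied for potential games by Hofbauer and Sorger (1999), for anti-coordination games by Kojima and Takahashi (2007), and for supermodular games by Oyama, Takahashi and Hofbauer (2008). All these works assume Poisson revisions and exponential discounting. Without these two assumptions there is in general no finite dimensional state on which to build a Lyapunov function.

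In this paper we ask which laws of commitment and which time preferences make an ESS globally attracting. Under the mild regularity assumptions of section 3, we give a condition that is necessary and sufficient for convergence in all negative definite matrix games, for all concave payoff perturbations. It has the following consequences.

* If all players share a commitment law with decreasing hazard rate, convergence holds for *every* common nonincreasing discount function.
* Commitments of nearly fixed length produce cycles in some game with an interior ESS, however small the positive discount rate is.
* With Poisson revisions, myopic players and exponential and hyperbolic discounters can be mixed at will.
* With Poisson revisions, myopic players converge, and so do players with a common finite horizon. A population containing both, with different tastes, can cycle.

The sufficiency proof uses the multiplier idea of Zames and Falb (1968), in the form for gradients of convex functions due to Safonov and Kulkarni (2000). The closest precedent for necessity is the theorem of Kharitenko and Scherer (2024). They show that the multiplier test for a discrete time feedback loop is exact if nonlinearities of all dimensions are admitted. Mabrok and Shamma (2016) destabilize non-passive game dynamics by means of payoffs with a dynamics of their own. Our cycles arise in continuous time, from pure best replies in an ordinary matrix game.

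Sections 2 and 3 describe equilibria and dynamics. The main theorem is proved in section 4 and made explicit in section 5. Section 6 adds nonlinear payoffs and Brown–von Neumann–Nash players.

## 2 Equilibria

Let $A$ be the $n\times n$ payoff matrix of a symmetric two person game, and $\Delta$ the simplex of mixed strategies. The game is *negative definite* if

$$\xi\cdot A\xi<0\qquad\text{for all }\xi\neq0\text{ with }\textstyle\sum_i\xi_i=0. \tag{1}$$

A game with an interior ESS satisfies (1). A game with (1) has exactly one Nash equilibrium, which is an ESS; see Hofbauer (2000, section 4).

The population consists of finitely many *types* $p$, with shares $w_p>0$. Each type has a payoff perturbation $v_p:\Delta\to[-\infty,\infty)$ which is concave, upper semicontinuous, and finite in the interior. For a payoff vector $u\in\mathbb R^n$ put

$$\sigma_p(u)=\max_{z\in\Delta}\,\big(z\cdot u+v_p(z)\big),$$

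and let $B_p(u)$ be the set of maximizers. The choice $v_p=0$ gives ordinary best replies. A linear $v_p$ describes a fixed taste for certain strategies, and a multiple of the entropy gives logit choice. The function $\sigma_p$ is convex and Lipschitz, with subdifferential $B_p$:

$$b\in B_p(u)\iff b\cdot(u-u')\ge\sigma_p(u)-\sigma_p(u')\quad\forall u'. \tag{2}$$

An *equilibrium* of the population is a point

$$\hat x=\sum_p w_p\hat b_p\qquad\text{with}\qquad \hat b_p\in B_p(A\hat x). \tag{3}$$

It exists by Kakutani's theorem. By (2), two equilibria satisfy $(\hat x-\hat x')\cdot A(\hat x-\hat x')\ge0$, so $\hat x$ is unique under (1). If all $v_p$ vanish, it is the ESS.

## 3 Dynamics

### 3.1 Timings

A revising player is committed to her new strategy for a random time, which exceeds $s$ with probability $K(s)$. Revisions are spread evenly over time. A payoff $s$ time units ahead is discounted by $d(s)$. We admit two kinds of *timing*.

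1) *Forward looking.* The commitment length has a density and finite variance, and $K(s)<1$ for $s>0$. The function $d\ge0$ is nonincreasing, with $d(0)=d(0+)=1$. We define two probability measures on $[0,\infty)$:

$$\alpha(ds)=\frac{K(s)\,ds}{\int K},\qquad \beta(ds)=\frac{K(s)d(s)\,ds}{\int Kd}.$$

2) *Myopic.* Here $K(s)=e^{-\lambda s}$, $\alpha$ is as above, and $\beta=\delta_0$.

Thus $\alpha$ is the age distribution of the commitments in force, and $\beta$ gives the weights that a revising player puts on the future. Write $\tilde\mu(\omega)=\int e^{i\omega s}\mu(ds)$ for the Fourier transform of a measure or function. The decisive quantity will be

$$r(\omega)=\tilde\alpha(\omega)/\tilde\beta(\omega). \tag{4}$$

Let $L=K$, or $L=Kd$ in the forward looking case. Then $F=-dL$ is a probability measure on $(0,\infty)$ with finite mean and a nonzero absolutely continuous part. Hence $|\tilde F|$ stays away from 1 outside every neighbourhood of 0. Also $\tilde L=(\tilde F-1)/(i\omega)$. We obtain:

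**(T1)** $\alpha$ and $\beta$ have finite means. The distributional derivative $\alpha'$ is a finite signed measure with finite first absolute moment. So is $\beta'$ in the forward looking case.

**(T2)** $|\tilde\alpha|$ lies between two positive multiples of $1/(1+|\omega|)$. So does $|\tilde\beta|$ in the forward looking case.

In particular $r$ is continuous and nowhere zero, with $r(0)=1$ and $r(-\omega)=\overline{r(\omega)}$. For a forward looking timing, both $r$ and $1/r$ are bounded.

### 3.2 Perfect foresight paths

Let type $p$ have the timing $(\alpha_p,\beta_p)$. Its choices at time $t$ are described by a measurable function $b_p:\mathbb R\to\Delta$. The population profile and the anticipated payoffs are

$$x(t)=\sum_pw_p\int b_p(t-s)\,\alpha_p(ds),\qquad u_p(t)=\int Ax(t+s)\,\beta_p(ds). \tag{5}$$

Both are Lipschitz, by (T1). We speak of a *path* if

$$b_p(t)\in B_p(u_p(t))\qquad\text{for all }p\text{ and almost all }t\ge0. \tag{6}$$

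The history $b_p(t)$, $t<0$, is arbitrary. A player's present choice affects neither the population nor her later options, so time inconsistency of $d$ plays no role.

For one myopic type with $\lambda=1$, (5) and (6) reduce to $\dot x\in B(Ax)-x$, the exact or smoothed best response dynamics. Exponential $K$ and $d$, with $v=0$, give the dynamics of Matsui and Matsuyama.

If choice functions converge weak\*, then $x$ and $u_p$ converge locally uniformly. By (2), the inclusion in (6) then passes to the limit. The map that assigns to future choices their measurable best replies therefore has a closed graph. It has nonempty convex values in a weak\* compact convex set. By the Kakutani–Fan–Glicksberg theorem, every history is continued by at least one path.

### 3.3 Lévy exponents

A *Lévy exponent* is a function

$$\Psi(\omega)=a+i\gamma\omega+c\omega^2+\int\Big(1-e^{i\omega s}+\frac{i\omega s}{1+s^2}\Big)\Pi(ds), \tag{7}$$

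where $a,c\ge0$, $\gamma\in\mathbb R$, and $\Pi$ is a positive measure on $\mathbb R\setminus\{0\}$ such that

$$\|\Psi\|=a+|\gamma|+2c+\int\frac{s^2}{1+s^2}\,\Pi(ds)<\infty.$$

The representation is unique; see Berg and Forst (1975). We associate with it the functional

$$\mathcal Lg=ag(0)+\gamma g'(0)-cg''(0)+\int\Big(g(0)-g(s)+\frac{s\,g'(0)}{1+s^2}\Big)\Pi(ds). \tag{8}$$

By Fubini's theorem,

$$\mathcal Lg=\int\Psi\chi\,d\omega\qquad\text{if}\qquad g(s)=\int\chi(\omega)e^{i\omega s}d\omega \tag{9}$$

and $(1+\omega^2)\chi$ is integrable. If $c=0$ and $\Pi$ is finite, integrability of $(1+|\omega|)\chi$ suffices. We need four standard facts.

**(L1)** $\operatorname{Re}\Psi\ge0$, $|\Psi(\omega)|\le C\|\Psi\|(1+\omega^2)$ with an absolute constant $C$, and $\Psi(\omega)/\omega^2\to c$ as $\omega\to\infty$.

**(L2)** If $\operatorname{Re}\Psi$ is bounded, then $c=0$ and $a+\Pi(\mathbb R)\le\limsup_{\omega\to\infty}\operatorname{Re}\Psi(\omega)$. To see this, average (7) over $[0,\Omega]$ and apply Fatou's lemma.

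**(L3)** Every zero $\omega_0\ne0$ of $\Psi$ is a period of $\Psi$. Indeed it forces $a=c=0$ and $e^{i\omega_0s}=1$ for $\Pi$-almost all $s$. Hence the zero set of $\Psi\not\equiv0$ is empty, $\{0\}$, or a lattice $\omega_0\mathbb Z$.

**(L4)** Every sequence with bounded $\|\Psi_N\|$ has a subsequence with a limit $\Psi$ in the following sense: $\|\Psi_N\|\to\|\Psi\|$, $\mathcal L_Ng\to\mathcal Lg$ for Schwartz functions $g$, and $\int\Psi_N\chi\to\int\Psi\chi$ for continuous $\chi$ of compact support. For this, take a limit of the numbers $\gamma$ and a weak limit of the measures $2c\delta_0+a\delta_\infty+\frac{s^2}{1+s^2}\Pi$ on the compact space $\mathbb R\cup\{\infty\}$. Then use (9) and (L1).

## 4 Evolutionarily stable strategies

A *weight* for a finite set of timings is a continuous even function $m\ge0$, not identically zero, such that $mr$ is a Lévy exponent for each timing in the set.

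**Theorem 4.1** *Let $\mathcal T$ be a finite set of timings as in section 3.1.*

*(a) Suppose $\mathcal T$ has a weight. Then for every game with (1) and every population with timings in $\mathcal T$, all paths converge to the equilibrium $\hat x$. For unperturbed players they converge to the ESS.*

*(b) Suppose $\mathcal T$ has no weight. Then there are a game with an interior ESS $\hat x$ and a population with equilibrium $\hat x$ that admit a nonconstant periodic path of pure best replies. The population has one type for each timing. Its perturbations are linear, and zero if $\mathcal T$ has a single element.*

### 4.1 Convergence

We begin with an estimate for the correlation between choices and shifted payoffs. Constants $C$ may depend on the path, but not on $T$.

**Lemma 4.2** *Let $S$ be convex and Lipschitz, let $\eta:\mathbb R\to\mathbb R^n$ be bounded and Lipschitz, and let $\xi$ be measurable with $\xi(t)\in\partial S(\eta(t))$ for almost all $t\ge0$. Then $H(s)=\int_0^T\xi(t)\cdot\eta(t+s)\,dt$ satisfies*

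$$|H'(0)|\le C,\qquad H(0)-H(s)+sH'(0)\ge-Cs^2\quad\forall s.$$

**Proof.** The function $f=S\circ\eta$ is bounded and Lipschitz. For almost all $t\ge 0$ and all $s$,

$$\xi(t)\cdot(\eta(t)-\eta(t+s))\ge f(t)-f(t+s).$$

Letting $s\to0$ from both sides gives $\dot f=\xi\cdot\dot\eta$ almost everywhere on $[0,\infty)$. Hence $H'(0)=f(T)-f(0)$. Integrating the inequality, we get

$$H(0)-H(s)+sH'(0)\ge\int_0^s\big(f(t)-f(0)\big)dt-\int_0^s\big(f(T+t)-f(T)\big)dt\ge-Cs^2.\qquad\square$$

**Proof of Theorem 4.1(a).** If $\mathcal T$ contains a forward looking timing, then $m=O(1+\omega^2)$ by (L1). Otherwise we may replace $m$ by $\omega^2$, since

$$\frac{\omega^2\lambda}{\lambda-i\omega}=\int_0^\infty(1-e^{i\omega s}+i\omega s)\lambda^3e^{-\lambda s}ds.$$

So we assume $m=O(1+\omega^2)$. Let $\Psi_p=mr_p$, with functional $\mathcal L_p$. For a myopic type, $\operatorname{Re}\Psi_p=m\lambda^2/(\lambda^2+\omega^2)$ is bounded. By (L2), it has $c=0$ and finite $\Pi$.

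*Step 1: Correlations.* Put $\xi_p=b_p-\hat b_p$, $\eta_p=u_p-A\hat x$, and

$$S_p(\eta)=\sigma_p(A\hat x+\eta)-\sigma_p(A\hat x)-\hat b_p\cdot\eta.$$

Then $S_p(0)=0$, $0\in\partial S_p(0)$, and $\xi_p(t)\in\partial S_p(\eta_p(t))$ for almost all $t\ge0$. Let $\Gamma_{pq}$ be the law of $s-s'$ for independent $s\sim\beta_p$ and $s'\sim\alpha_q$. By (5),

$$\eta_p(t)=\sum_qw_q\int A\xi_q(t+h)\,\Gamma_{pq}(dh).$$

A superscript $T$ will denote multiplication by the indicator of $[0,T]$. Let $\zeta_p$ be given by the same formula as $\eta_p$, with $\xi_q^T$ in place of $\xi_q$. Define

$$g_p(s)=\int\xi_p^T(t)\cdot\zeta_p(t+s)\,dt.$$

We claim that

$$\mathcal L_pg_p\ge-C. \tag{10}$$

First compare $g_p$ with $G(s)=\int\xi_p^T(t)\cdot\eta_p^T(t+s)\,dt$. The inclusion $\xi_p^T\in\partial S_p(\eta_p^T)$ holds almost everywhere on $\mathbb R$. Hence $G(0)\ge0$ and

$$G(0)-G(s)\ge\int\big[S_p(\eta_p^T(t))-S_p(\eta_p^T(t+s))\big]dt=0.$$

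The indicator of $[0,T]$ differs from its shift by $h$ on a set of measure at most $2|h|$. So $\|\zeta_p-\eta_p^T\|_1\le C\sum_q\int|h|\,\Gamma_{pq}(dh)\le C$, and $|g_p-G|\le C$. Therefore

$$g_p(0)\ge-C,\qquad g_p(0)-g_p(s)\ge-C\quad\forall s. \tag{11}$$

Next compare $g_p$ with the function $H$ of Lemma 4.2 for $\xi_p,\eta_p$. We have

$$H(s)-g_p(s)=\sum_qw_q\int J_q(s+h)\,\Gamma_{pq}(dh),\qquad J_q(h)=\int_0^T\xi_p(t)\cdot A(\xi_q-\xi_q^T)(t+h)\,dt.$$

Here $J_q$ is continuous and $|J_q(h)|\le C|h|$. By (T1), $\Gamma_{pq}'$ is a finite signed measure with finite first absolute moment. So is $\Gamma_{pq}''$ if $p$ is forward looking. Hence $H-g_p$ has a continuous derivative bounded by $C$ on $[-1,1]$, and in the forward looking case also such a second derivative. The lemma now gives $|g_p'(0)|\le C$. For forward looking $p$ it also gives

$$g_p(0)-g_p(s)+sg_p'(0)\ge-Cs^2\quad(|s|\le1),\qquad\text{hence}\qquad -g_p''(0)\ge-C.$$

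Together with (11), these bounds control every term of (8). For a myopic type, (11) and the bound on $g_p'(0)$ suffice. This proves (10).

*Step 2: An energy bound.* Put $z_T=\sum_pw_p\,\alpha_p*\xi_p^T$. By Parseval's formula,

$$g_p(s)=\frac1{2\pi}\int e^{i\omega s}\,\tilde\beta_p\,\widetilde{\xi_p^T}\cdot A\overline{\tilde z_T}\,d\omega.$$

Since $\xi_q^T\in L^2$, property (T2) allows us to apply (9). Using $\Psi_p\tilde\beta_p=m\tilde\alpha_p$ we find

$$\sum_pw_p\mathcal L_pg_p=\frac1{2\pi}\int m\,\tilde z_T\cdot A\overline{\tilde z_T}\,d\omega.$$

The left side is real, and the components of $\tilde z_T$ sum to zero. So (1) and (10) imply

$$\int m\,|\tilde z_T|^2\,d\omega\le C. \tag{12}$$

Let $Z$ be the zero set of $m$, which is also that of each $\Psi_p$. Take a function $\phi$ whose transform is smooth with compact support outside $Z$. By (12), $\phi*z_T$ is bounded in $L^2$. By Fatou's lemma, $\phi*z_\infty\in L^2$, where $z_\infty$ is the pointwise limit of $z_T$. Being uniformly continuous, $\phi*z_\infty$ tends to 0. The effect of the history also fades: $z_\infty(t)-(x(t)-\hat x)\to0$. Hence

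$$\big(\phi*(x-\hat x)\big)(t)\to0\qquad(t\to\infty). \tag{13}$$

*Step 3: Limit paths.* Let $t_j\to\infty$. Along a subsequence, the translates $b_p(\cdot+t_j)$ converge weak\* to a solution of (5) and (6) on the whole line. We keep the notation for this limit. It remains to show that its deviation $z=x-\hat x$ vanishes.

By (13), the spectrum of the bounded function $z$ lies in $Z$. If $Z$ is empty we are done. Otherwise, by (L3), $z$ is constant or periodic with frequencies in $Z$. Averaging $b_p$ over many periods and taking a weak\* limit, we may assume that the $b_p$ are periodic too. This changes neither $x$ nor $u_p$, and preserves (6).

At each $\omega\in Z$ all the $r_p$ have a common positive value $r(\omega)$. This is clear for $\omega=0$. Otherwise $\omega$ is a period of every $\Psi_p$. For small $\varepsilon\ne0$, the ratio

$$r_p(\omega+\varepsilon)/r_p(\varepsilon)=m(\varepsilon)/m(\omega+\varepsilon)$$

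is then positive and independent of $p$. Let $\varepsilon\to0$ and recall that $r_p$ has no zeros.

Finally $\xi_p\cdot\eta_p\ge0$ by (2). Averaging over a period, and now writing $\tilde z(\omega)$ for Fourier coefficients, we obtain

$$0\le\sum_pw_p\sum_{\omega\in Z}\tilde\beta_p(\omega)\,\tilde\xi_p(\omega)\cdot A\overline{\tilde z(\omega)}=\sum_{\omega\in Z}\frac{\operatorname{Re}\,\tilde z(\omega)\cdot A\overline{\tilde z(\omega)}}{r(\omega)}.$$

By (1), $z=0$. $\square$

In contrast to the myopic case, (1) cannot be weakened to semidefiniteness. Take the zero-sum game $Ax=(-x_3,x_3,x_1-x_2)$ and one unperturbed forward looking type. On the edge $x_3=0$, let $b_1$ perform a small sinusoidal oscillation. The $\beta$-average of $x_1$ has a smaller amplitude than $x_1$. So the mean can be chosen such that the former never exceeds $\frac12$ while the latter does. This path keeps leaving the equilibrium set $\{x_3=0,\ x_1\le\frac12\}$.

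### 4.2 The absence of a weight

Let $\mathcal T$ consist of the timings $p=1,\dots,P$.

**Lemma 4.3** *If $\mathcal T$ has no weight, there are integers $N,M\ge1$ and trigonometric polynomials $g_p(\theta)=\operatorname{Re}\sum_{k=1}^Mg_{pk}e^{ik\theta}$, each maximal at $\theta=0$, such that*

$$\operatorname{Re}\sum_pr_p(k/N)\,g_{pk}<0\qquad(k=1,\dots,M). \tag{14}$$

**Proof.** Suppose not. Fix $N$ and put $M=N^2$. The vectors of left hand sides in (14) form a convex cone in $\mathbb R^M$ that misses the open negative orthant. By separation, there are $m_1,\dots,m_M\ge0$, not all zero, such that for each $p$ the functional

$$\Lambda_p(g)=\operatorname{Re}\sum_km_kr_p(k/N)\,g_k$$

is nonnegative on all $g=\operatorname{Re}\sum_{k=1}^Mg_ke^{ik\theta}$ that are maximal at 0.

The formula

$$h(\theta)=\frac{g(0)-g(\theta)+g'(0)\sin\theta}{1-\cos\theta}$$

gives a linear bijection between all polynomials $g$ of this form and the pairs $(g'(0),h)$, where $h$ is a real trigonometric polynomial of degree less than $M$. If $g'(0)=0$ and $h\ge0$, then $g$ is maximal at 0. By the Riesz extension and representation theorems,

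$$\Lambda_p(g)=\gamma_p\,g'(0)+\int h\,d\nu_p$$

with a real $\gamma_p$ and a finite positive measure $\nu_p$ on $[-\pi,\pi]$. Inserting $\cos k\theta$ and $\sin k\theta$ gives

$$m_kr_p(k/N)=i\gamma_pk+\int\frac{1-e^{ik\theta}+ik\sin\theta}{1-\cos\theta}\,\nu_p(d\theta).$$

Substitute $k=N\omega$ and $\theta=s/N$. The right side becomes a Lévy exponent $\Psi_p^N(\omega)$ whose measure $\Pi$ is carried by $[-\pi N,\pi N]$. These exponents are not all zero, so we can scale the $m_k$ to have $\sum_p\|\Psi_p^N\|=1$. By (L4), along a subsequence they have limits $\Psi_p$, not all zero.

Let $\chi$ be smooth with compact support, and $g(s)=\int\chi(\omega)e^{i\omega s}d\omega$. By Poisson summation,

$$g^N(s):=\frac1N\sum_{k\in\mathbb Z}\chi(k/N)e^{iks/N}=\sum_{j\in\mathbb Z}g(s+2\pi Nj).$$

Hence the $C^2$ norm of $g^N-g$ on $[-\pi N,\pi N]$ tends to 0, and

$$\frac1N\sum_k\chi(k/N)\Psi_p^N(k/N)=\mathcal L_p^Ng^N\to\mathcal L_pg=\int\chi\Psi_p.$$

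By (L1), the first expression converges to the last for every continuous $\chi$ of compact support. Apply this to $\chi/r_p$, where $\chi\ge0$ is supported in $(0,\infty)$. For large $N$ the sum equals $\frac1N\sum_k\chi(k/N)m_k$, which is nonnegative and independent of $p$. So $m=\Psi_p/r_p$ is nonnegative and independent of $p$ on $(0,\infty)$. By symmetry and continuity it is a weight, a contradiction. $\square$

### 4.3 Cycles

We turn the polynomials of Lemma 4.3 into waves that travel around $P$ circles of strategies.

**Proof of Theorem 4.1(b).** Adding a small positive multiple of $\cos\theta$ preserves (14). So we may assume that 0 is the only maximum of $g_p$ modulo $2\pi$, and that $g_p''(0)<0$.

*The game.* Define vectors in $\mathbb C^P$ by

$$X_k^0=\big(\overline{\tilde\alpha_p(k/N)}\big)_p,\qquad Y_k=\big(g_{pk}/\tilde\beta_p(k/N)\big)_p.$$

Then (14) says that $\operatorname{Re}\overline{X_k^0}\cdot Y_k<0$. Choose $\kappa_k>0$ such that $Y_k+\kappa_kX_k^0$ is orthogonal to $X_k^0$ in the real inner product. This vector is the image of $X_k^0$ under some skew-Hermitian matrix. Subtracting $\kappa_kI$, we get a matrix $A_k$ with negative definite Hermitian part and $A_kX_k^0=Y_k$.

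Let $\ell>M$ be large and $\tau=2\pi/\ell$. The pure strategies are the pairs $(p,j)$ with $j\in\mathbb Z/\ell\mathbb Z$. For $x\in\mathbb R^{P\ell}$ put $X_k(x)=\big(P\sum_jx_{pj}e^{ikj\tau}\big)_p$ and

$$(Ax)_{pj}=\operatorname{Re}\sum_{k=1}^Me^{-ik(j\tau+\varepsilon_p)}\big(A_kX_k(x)\big)_p-\tau^3x_{pj}. \tag{15}$$

The shifts $|\varepsilon_p|\le\sqrt\tau$ will be chosen below. With $D_k=\operatorname{diag}(e^{-ik\varepsilon_p})$,

$$x\cdot Ax=\frac1P\sum_k\operatorname{Re}\,\overline{X_k}\cdot D_kA_kX_k-\tau^3|x|^2.$$

So (1) holds for large $\ell$. At the barycenter $\hat x$ all $X_k$ vanish and all payoffs are equal. Hence $\hat x$ is an interior ESS.

Give each type the share $1/P$. Let $v_p(z)$ be a large negative constant times $\sum_{q\neq p}\sum_jz_{qj}$, so that type $p$ chooses only among the strategies $(p,j)$. Then $\hat x$ satisfies (3). For $P=1$ the perturbation is zero.

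*The path.* Write $\varphi=t/N$. Let type $p$ choose $(p,j)$ whenever $|\varphi-j\tau|<\tau/2$ modulo $2\pi$. This defines a periodic $x(t)$, independent of the shifts. For the chosen $j$ we have $e^{ikj\tau}=e^{ik\varphi}+O(\tau)$. By (T1),

$$X_k(x(t))=e^{ik\varphi}X_k^0+O(\tau),$$

where the bound holds both for the error and for its Lipschitz constant in $\varphi$. In particular $x(t)$ is not constant.

We now verify (6). Fix $p$, and let $u_j(\varphi)$ be the payoff that type $p$ anticipates from $(p,j)$. By (5) and (15),

$$u_j(\varphi)=W(j\tau+\varepsilon_p,\varphi)+O(\tau^3),\qquad W(\theta,\varphi)=g_p(\varphi-\theta)+E(\theta,\varphi).$$

Here $E$ is a trigonometric polynomial in $\theta$ of degree at most $M$, with coefficients $O(\tau)$. Both error bounds also hold for the Lipschitz constants in $\varphi$. Neither $W$ nor the $O(\tau^3)$ term depends on the shifts. Moreover,

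$$u_{j+1}(\varphi+\tau)=u_j(\varphi).$$

So it suffices to make $u_0(\varphi)$ maximal for $|\varphi|\le\tau/2$.

Since $g_p''(0)<0$, there are $\delta,\kappa>0$ such that, for all large $\ell$,

$$\partial_\theta^2W\le-\kappa,\qquad\partial_\varphi\partial_\theta W\ge\kappa\qquad\text{almost everywhere on }|\theta|,|\varphi|\le\delta. \tag{16}$$

Put $D=u_1-u_0$. Then

$$D(\tau/2)=\tau\big(g_p''(0)\,\varepsilon_p+O(\tau)\big).$$

This has opposite signs at $\varepsilon_p=\pm\sqrt\tau$. Choose $\varepsilon_p$ such that $D(\tau/2)=0$.

By (16), $D$ is increasing on $[-2\tau,2\tau]$. For $|\varphi|\le\tau/2$ it follows that

$$u_1-u_0=D(\varphi)\le0,\qquad u_0-u_{-1}=D(\varphi+\tau)\ge0.$$

In the range $|j\tau|\le\delta/2$, the second differences of $j\mapsto u_j$ are at most $-\kappa\tau^2+O(\tau^3)<0$. So $u_0$ is maximal in this range. For $\delta/2<|j\tau|\le\pi$ we have $u_j=g_p(-j\tau)+o(1)$ uniformly. For large $\ell$ this is less than $u_0=g_p(0)+o(1)$. $\square$

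## 5 Patience and commitment

### 5.1 A common timing

Without discounting, $r=1$ and $m=1$ is a weight. This case corresponds to the monotonicity argument of Lasry and Lions (2007). With discounting, the law of the commitments matters. It has *decreasing hazard rate* if $K$ is positive and $\log K$ is convex. Poisson revisions and mixtures of exponential laws are examples.

**Theorem 5.1** *Let all types share one forward looking timing with decreasing hazard rate. Then, whatever its discount function, all paths converge to $\hat x$ in every game with (1).*

**Proof.** We use an induction of the kind introduced by Kaluza (1928). For $h>0$ put $K_j=K(jh)$ and $d_j=d(jh)$. Define $\mu_j$ recursively by

$$\sum_{i=0}^j\mu_iK_{j-i}=K_j(1-d_j). \tag{17}$$

Then $\mu_0=0$. Subtracting $K_{j+1}/K_j$ times equation $j$ from equation $j+1$ gives

$$\mu_{j+1}=K_{j+1}(d_j-d_{j+1})+\sum_{i=0}^j\mu_iK_{j-i}\Big(\frac{K_{j+1}}{K_j}-\frac{K_{j+1-i}}{K_{j-i}}\Big).$$

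The ratios $K_{j+1}/K_j$ are nondecreasing, so all $\mu_j\ge0$. Summing (17) shows $\sum\mu_j\le1$.

Take Fourier transforms in (17) and let $h\to0$. The Riemann sums converge, and so

$$\sum_j\mu_je^{i\omega jh}\to1-\frac q{r(\omega)},\qquad q=\frac{\int Kd}{\int K}.$$

The limit is continuous. By Lévy's continuity theorem it is the transform of a positive measure $\mu$ of mass $1-q$. Hence

$$q/r=q+\int(1-e^{i\omega s})\,\mu(ds)$$

is a Lévy exponent, and so is its conjugate. Therefore $m=|r|^{-2}$ is a weight. $\square$

The assumption on the hazard rate cannot be dropped. Let $d(s)=e^{-\theta s}$ with any $\theta>0$. For commitments of length exactly 1, formula (4) gives a positive multiple of

$$\frac{e^{i\omega}-1}{i\omega}\cdot\frac{\theta-i\omega}{1-e^{i\omega-\theta}}.$$

Its real part is negative for $\omega$ slightly below $2\pi$. This persists at such an $\omega$ for gamma distributed lengths of mean 1 and small variance. By (L1) a weight would then vanish on an interval, contrary to (L3). So identical, unperturbed players with this timing cycle in some game with an interior ESS.

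### 5.2 Mixed populations

Call a timing *convex* if

$$\alpha=\beta*\rho \tag{18}$$

for a probability measure $\rho$ on $[0,\infty)$ that has a convex density on $(0,\infty)$, and possibly an atom at 0. Myopic timings are convex, with $\rho=\alpha$.

**Theorem 5.2** *Every finite set of convex timings has the weight $\omega^2$, so Theorem 4.1(a) applies to it. A timing that is not convex has no weight in common with myopic players of sufficiently small revision rate, so Theorem 4.1(b) applies to this pair.*

**Proof.** We first show that a timing is convex if and only if $\omega^2r$ is a Lévy exponent.

The nonnegative, integrable, convex functions on $(0,\infty)$ are those of the form $t\mapsto\int(s-t)_+\Pi(ds)$, with $\Pi\ge0$ on $(0,\infty)$ and $\int s^2\,\Pi(ds)<\infty$. If $\rho$ has this density and an atom $c$ at 0, then

$$\omega^2\tilde\rho(\omega)=c\omega^2+\int(1-e^{i\omega s}+i\omega s)\,\Pi(ds). \tag{19}$$

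This is a Lévy exponent, and (18) means $r=\tilde\rho$.

Conversely, let $\omega^2r$ be a Lévy exponent. It is $O(\omega^2)$ at 0. So $a=0$, the second moment of $\Pi$ is finite by Fatou's lemma, and $\omega^2r$ has the form of the right side of (19), with $\Pi$ on $\mathbb R\setminus\{0\}$. Thus $r=\tilde\rho$ for a probability measure $\rho$ with a convex density on each open half line, and (18) holds. Now $\beta$ charges every interval $[0,\varepsilon)$, while $\alpha$ has no mass on the negative axis. Hence $\rho$ has none there either.

It remains to prove the second assertion. Suppose that common weights $m_\lambda$ exist for a sequence of myopic rates $\lambda\to0$. Then $\Psi_\lambda=m_\lambda r$ and $\Phi_\lambda=m_\lambda/(\lambda-i\omega)$ are Lévy exponents. Normalize them by $\|\Psi_\lambda\|+\|\Phi_\lambda\|=1$. By (L4) and (L1) they have limits $\Psi,\Phi$, not both zero, with

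$$\Psi/r=-i\omega\Phi\ge0.$$

So $\Phi$ is purely imaginary, and (L2) gives $\Phi=i\gamma\omega$. Then $\Psi=\gamma\omega^2r$ with $\gamma>0$, and the timing is convex. $\square$

For Poisson revisions the criterion can be read off from the discount function. Let $\nu$ be the measure with $\nu((0,s])=1-d(s+)$, and let $U=\sum_{j\ge0}\nu^{*j}$ be its renewal measure.

**Corollary 5.3** *Let $K(s)=e^{-\lambda s}$.*

*(i) The timing is convex if and only if $e^{-\lambda s}U(ds)$ has a convex density on $(0,\infty)$.*

*(ii) This holds whenever $d$ is a mixture of exponentials, in particular for hyperbolic discounting $d(s)=(1+as)^{-b}$ with $a,b>0$.*

*(iii) A finite horizon, $d=1_{[0,h]}$, has no weight in common with any myopic timing.*

**Proof.** Since $d*U=1$ on $(0,\infty)$, equation (18) holds with $\rho$ proportional to $e^{-\lambda s}U(ds)$. This solution is unique because $\tilde\beta$ has no zeros. This gives (i).

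If $d(s)=\int e^{-\theta s}\pi(d\theta)$, the Laplace transform of $U$ is the reciprocal of the complete Bernstein function $\int\frac z{z+\theta}\pi(d\theta)$. Such a reciprocal has the form $c+\int_{[0,\infty)}\frac{\pi_1(d\theta)}{z+\theta}$ with $c\ge0$ and $\pi_1\ge0$; see Schilling, Song and Vondraček (2012, Theorem 7.3). Hence the density of $U$ on $(0,\infty)$ is a mixture of exponentials. This gives (ii).

For a finite horizon, $r=(1-q)/(1-qe^{i\omega h})$ with $q=e^{-\lambda h}$. Suppose $m$ is a common weight. By (L1), $mr/\omega^2$ has a real limit. Since $m$ is real, while $r$ is periodic and takes nonreal values, this limit is 0. So $m=o(\omega^2)$. The myopic exponent of rate $\lambda_1$ then has real part $m\lambda_1^2/(\lambda_1^2+\omega^2)\to0$. By (L2) this real part vanishes identically, and so does $m$. $\square$

Each of the two timings in (iii) guarantees convergence by itself, by Theorems 5.1 and 5.2. The cycle needs both.

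## 6 Nonlinear payoffs and Brown–von Neumann–Nash players

The weight $\omega^2$ expresses an inequality for $\int\dot x\cdot\dot y$, where $y$ is the payoff vector. This is the structure that Fox and Shamma (2013) identified behind the classical Lyapunov functions. It allows two extensions for convex timings.

First, replace $Ax$ by a Lipschitz function $F(x)$ with

$$(x-x')\cdot(F(x)-F(x'))\le-\kappa|x-x'|^2,\qquad\kappa>0. \tag{20}$$

Second, write $x=\sum_pw_px_p$. Besides types with $x_p=\alpha_p*b_p$, admit types that follow the generalized Brown–von Neumann–Nash dynamics of Hofbauer (2000):

$$\dot x_{pi}=f_p(k_i)-x_{pi}\sum_jf_p(k_j),\qquad k_i=[F_i(x)-x_p\cdot F(x)]_+. \tag{21}$$

Here $f_p$ is continuous, $f_p(0)=0$, and $f_p>0$ on $(0,\infty)$. In the definition (3) of the equilibrium, these types have $v_p=0$.

**Theorem 6.1** *Assume (20). If every type either has a convex timing or follows (21), then all paths converge to the unique equilibrium.*

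**Proof.** Uniqueness follows as in section 2. The function $y=F(x)$ is Lipschitz for $t\ge0$.

Consider a type with a convex timing. By (18),

$$Y(t):=\int y(t+s)\,\alpha_p(ds)=\int u_p(t+s)\,\rho_p(ds).$$

We have $\dot x_p=\alpha_p'*b_p$ and $\ddot Y(t)=-\int\dot y(t+s)\,\alpha_p'(ds)$. Shifting the interval of integration and using (T1),

$$\int_0^T\dot x_p\cdot\dot y\,dt=-\int_0^Tb_p\cdot\ddot Y\,dt+O(1).$$

With $c$ and $\Pi$ as in (19), Taylor's formula gives

$$\ddot Y(t)=c\,\ddot u_p(t)+\int\big(u_p(t+s)-u_p(t)-s\dot u_p(t)\big)\Pi(ds).$$

This is justified because $\ddot u_p$ is bounded for a forward looking type, while a myopic type has $c=0$ and finite $\Pi$. Apply Lemma 4.2 to $\sigma_p$, $b_p$ and $u_p$, for $s\ge0$. Since $\int s^2\,\Pi(ds)<\infty$, it gives

$$\int_0^T\dot x_p\cdot\dot y\,dt\ge-C.$$

For a type following (21), take Hofbauer's function $V=\sum_i\int_0^{k_i}f_p$. It is bounded, and

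$$\dot V=\dot x_p\cdot\dot y-R_p,\qquad R_p=\Big(\sum_if_p(k_i)\Big)\Big(\sum_if_p(k_i)k_i\Big)\ge0.$$

Sum over all types and use $\dot x\cdot\dot y\le-\kappa|\dot x|^2$. It follows that $|\dot x|^2$ and all $R_p$ are integrable on $[0,\infty)$. The $R_p$ are uniformly continuous, so they tend to 0.

Hence on every limit of translates of the path, $x$ is a constant $\bar x$. On such a limit, $x_p(t)\in B_p(F(\bar x))$ for every type, by (6) or by $R_p=0$. So $\bar x$ is the equilibrium. $\square$

## 7 Conclusion

For the timings of section 3, global attraction in all negative definite games is decided by the ratios $r=\tilde\alpha/\tilde\beta$. These compare the age of past decisions with the reach of present ones. The Lyapunov functions of the myopic theory correspond to the weight $\omega^2$, and the monotonicity argument for undiscounted players to the weight 1. Other weights cover arbitrary common discount functions when the hazard rate decreases. If no weight exists, convergence fails in some game.

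We have proved attraction only. Uniqueness of paths and Lyapunov stability are not asserted. The cycling games may need many strategies. For several types they also use different tastes, and we do not know whether the criterion remains necessary when all types have identical payoffs.
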